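# The effective number of parameters in nonparametric maximum likelihood estimation of Gaussian process means

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process $X^\varepsilon=\mathcal K\mu+\varepsilon Z$, where $\mathcal K$ is the covariance operator of $Z$, has an explicit likelihood for every finite signed measure $\mu$. For a $p$-parameter family of measures, Kobayashi, Nishiwaki, Shimizu and Takaoka showed that the maximized contrast function has asymptotic bias $p\varepsilon^2$. We determine what replaces $p$ when the likelihood is maximized over all measures of total variation at most $R$. For every continuous Gaussian noise, it is, up to constants that do not depend on the noise,
$$\inf_{r>0}\Big\{r\frac{d}{dr}\log\mathbb P(\|Z\|_\infty\le r)+\frac{Rr}{\varepsilon}\Big\}.$$
For Hölder covariances, the estimator is a finite sum of Dirac masses whose number has the same order. The bias, the risk and the minimax risk are all asymptotic to $\varepsilon^2$ times this quantity if and only if it varies slowly. The proofs rest on a two-sided inequality between the logarithmic derivative of the small ball probability and the Cameron–Martin energy needed to approximate a sample path.

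**Keywords:** Gaussian process; mean function; small noise; information criterion; small ball probability.

**MSC2020:** 60G15; 62G05; 62C20.

## 1 Introduction

Gaussian process models are often fitted with a mean function that is a linear combination of sections $K(t,\cdot)$ of the covariance kernel. When the points $t$ are fixed in advance, the complexity of the fit is the number of coefficients. When the data choose the points and their number, there is no obvious count.

Kobayashi, Nishiwaki, Shimizu and Takaoka [1] provide a setting for this problem. One observes $X^\varepsilon=h_0+\varepsilon Z$, where $h_0=\mathcal K\mu_0$ for an unknown finite signed measure $\mu_0$. By the Cameron–Martin theorem, the log-likelihood is $\varepsilon^{-2}\Phi_\varepsilon$. The contrast $\Phi_\varepsilon$ and its limit are
$$\Phi_\varepsilon(\mu)=\langle\mu,X^\varepsilon\rangle-\tfrac12\langle\mu,\mathcal K\mu\rangle,\qquad \Phi(\mu)=\langle\mu,h_0\rangle-\tfrac12\langle\mu,\mathcal K\mu\rangle .$$
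For regular $p$-parameter families, those authors prove asymptotic efficiency. They also show that, with sufficiently fine sampling, the maximized contrast overestimates $\Phi$ at the estimator by $p\varepsilon^2+o(\varepsilon^2)$ on average. This bias is the basis of their information criterion. For their nonparametric estimator, defined on norm-compact sets of measures modulo $\ker\mathcal K$, they prove consistency.

We ask **what the number $p$ becomes when the likelihood is maximized over the whole ball $\|\mu\|_{\rm TV}\le R$.** These balls exhaust the class of means in [1], and each compact set used there lies in one of them.

The answer depends only on the law of the supremum norm $\|Z\|$. Put
$$\psi(r)=r\frac{d}{dr}\log\mathbb P(\|Z\|\le r),\qquad p_\varepsilon=\inf_{r>0}\{\psi(r)+Rr/\varepsilon\}.$$
The number $\psi(r)$ is the dimension of the law of $Z$ at resolution $r$: it equals $m$ where the probability of a ball grows like $r^m$. If $\delta=1-\|\mu_0\|_{\rm TV}/R>0$ and $\varepsilon^2\le R^2\max_tK(t,t)$, the maximizer $\hat\mu_\varepsilon$ satisfies
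$$\frac{\delta}{100}\,p_\varepsilon\varepsilon^2\le\mathbb E\big[\Phi_\varepsilon(\hat\mu_\varepsilon)-\Phi(\hat\mu_\varepsilon)\big]\le4p_\varepsilon\varepsilon^2$$
for every continuous Gaussian noise (Theorem 3.4). For Hölder covariances, $p_\varepsilon$ is also the order of the number of atoms of the estimator (Theorem 3.9). Under a growth condition, $p_\varepsilon\varepsilon^2$ is the minimax rate (Theorem 3.12). The parametric formulas hold with constant one exactly when $p_\varepsilon$ varies slowly (Theorem 3.13), as it does for the squared exponential kernel.

The main tool is Theorem 3.1. If $D(r)$ is the expected least Cameron–Martin energy of a function within distance $r$ of $Z$, then
$$D(r)\le\psi(r)\le\frac{D(\theta r)}{(1-\theta)^2}\qquad(0<\theta<1).\tag{1}$$

Several lines of earlier work are close to ours. Tsirelson [2] studied maximum likelihood over convex sets of Gaussian means through intrinsic volumes. Chatterjee [3] described its risk by local Gaussian widths. Mourtada [4] and Pathak and Zhivotovskiy [5] connected these descriptions up to constants, and the functional $\ell$ used below appears in [5]. For Wiener noise, our estimator is a total variation constrained spline, whose rate goes back to Mammen and van de Geer [6].

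Small ball probabilities were linked to metric entropy by Kuelbs and Li [7]. Mourtada [8] has recently given a quantitative characterization, by an argument using covering numbers and their duality. We have seen only part of that preprint, and we claim no priority for descriptions of $\varphi(r)=-\log\mathbb P(\|Z\|\le r)$ up to constants. Our question requires the derivative of $\varphi$: using $\varphi$ itself in place of $\psi$ loses a factor $\log(1/\varepsilon)$ even in finite dimension.

Isoperimetry bounds the energy above by about $2\varphi(r)$; see Dereich and Lifshits [9] and Lifshits and Setterqvist [10]. The latter also prove lower bounds for the Wiener process. The first inequality in (1) follows quickly from a theorem of Hargé [11]. To our knowledge, the second inequality and the resulting description of the bias are new.

Section 2 fixes notation. Section 3 contains the results and their proofs, and Section 4 gives examples. Three standard tools are stated in the Appendix.

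## 2 Preliminaries

### 2.1 Notations and Definitions

**Notation 2.1.** Let $T\subset\mathbb R^d$ be compact; in [1] it is an interval. We write $\|\cdot\|$ for the norm of $C(T)$, $M(T)$ for the finite signed measures, and $\langle\mu,x\rangle=\int x\,d\mu$.

The noise $Z$ is a centered Gaussian process with continuous paths and covariance $K$, with $\sigma^2=\max_tK(t,t)>0$. Put $k_t=K(t,\cdot)$ and $\mathcal K\mu=\int k_t\,\mu(dt)$. The Cameron–Martin space $H$ has inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and $(\mathcal K\mu,h)=\langle\mu,h\rangle$ for $h\in H$. The closure $S$ of $H$ in $C(T)$ contains $Z$ almost surely. For general facts on Gaussian measures, see [12].

**Notation 2.2.** Let $V=\{\mathcal K\mu:\|\mu\|_{\rm TV}\le1\}$. For $v=\mathcal K\mu$ and $z\in S$, put $[v,z]=\langle\mu,z\rangle$.

For $z\in H$ we have $[v,z]=(v,z)$. By uniform approximation of $z$, the bracket does not depend on the choice of $\mu$ and is continuous on $V\times S$. Moreover, $\max_{v\in V}[v,z]=\|z\|$.

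The set $V$ is convex and weakly compact, and it has the same support function as the compact set $\{\pm k_t:t\in T\}$. It is therefore the closed convex hull of that set, and is compact in $H$.

**Definition 2.3 (Estimator).** Fix $R>0$ and suppose $\|\mu_0\|_{\rm TV}\le R$. Let $\hat h_\varepsilon=\mathcal K\hat\mu_\varepsilon$ maximize $[h,X^\varepsilon]-|h|^2/2$ over $RV$. By compactness and strict concavity, $\hat h_\varepsilon$ exists, is unique, and depends continuously on $X^\varepsilon\in S$. Put
$$\mathrm{Bias}_\varepsilon=\mathbb E[\Phi_\varepsilon(\hat\mu_\varepsilon)-\Phi(\hat\mu_\varepsilon)],\qquad \mathrm{Risk}_\varepsilon=\mathbb E|\hat h_\varepsilon-h_0|^2,$$
$$\mathrm{Minimax}_\varepsilon=\inf_{\tilde h}\sup_{h_0\in RV}\mathbb E|\tilde h(X^\varepsilon)-h_0|^2.$$
The loss $|h-h_0|^2$ is $2\varepsilon^2$ times the Kullback–Leibler divergence.

**Definition 2.4 (Number of atoms).** Let
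$$\Sigma_j=\Big\{\sum_{i=1}^ja_ik_{s_i}:s_i\in T,\ \sum_i|a_i|\le R\Big\},\qquad N(h)=\inf\{j\ge0:h\in\Sigma_j\},$$
and put $N_\varepsilon=N(\hat h_\varepsilon)$. Each $\Sigma_j$ is compact, so $N$ is lower semicontinuous.

**Definition 2.5 (Effective dimension).** The function $\varphi(r)=-\log\mathbb P(\|Z\|\le r)$ is finite, nonincreasing and convex on $(0,\infty)$. Using its right derivative, put
$$\psi(r)=-r\varphi'(r),\qquad p(\rho)=\inf_{r>0}\{\psi(r)+\rho r\},\qquad p_\varepsilon=p(R/\varepsilon).$$

### 2.2 Notations for the Gaussian Noise

**Notation 2.6.** For $z\in S$ and $r,\rho>0$, put
$$\mathcal E(r,z)=\min\{|h|^2:h\in H,\ \|z-h\|\le r\},\qquad D(r)=\mathbb E\,\mathcal E(r,Z),$$
$$L(\rho,z)=\max_{v\in\rho V}\{2[v,z]-|v|^2\},\qquad \ell(\rho)=\mathbb E\,L(\rho,Z).$$
We abbreviate $L(\rho,Z)$ to $L(\rho)$.

**Notation 2.7 (Finite-dimensional approximation).** Fix a dense sequence $(t_i)$ in $T$ with $k_{t_1}\ne0$. Let $H_n$ be the span of $k_{t_1},\dots,k_{t_n}$, and let $P_n$ be the orthogonal projection onto $H_n$. Put
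$$V_n=\operatorname{conv}\{\pm k_{t_i}:i\le n\},\qquad G_n=\mathbb E[Z\mid Z_{t_1},\dots,Z_{t_n}].$$
Then $G_n$ is a standard Gaussian vector of $H_n$, independent of $Z-G_n$. We have $[v,Z]=(v,G_n)$ for $v\in H_n$, and $G_n\to Z$ in $C(T)$ almost surely.

Write $\Pi_A$ for the metric projection onto a closed convex set $A$. The maximizer of the likelihood over $RV_n$ satisfies
$$\hat h_{\varepsilon,n}=\Pi_{RV_n}(P_nh_0+\varepsilon G_n)\longrightarrow\hat h_\varepsilon\quad\text{in }H.\tag{2}$$
Indeed, $\bigcup_nV_n$ is dense in the compact set $V$, so every cluster point maximizes the likelihood over $RV$.

## 3 Effective dimension of the maximum likelihood estimator

Each of the following assumptions is used only where it is named.

**Assumption 1.** $\delta:=1-\|\mu_0\|_{\rm TV}/R$ is positive.

**Assumption 2.** There are $c_1,\alpha>0$ such that $\mathbb E(Z_s-Z_t)^2\le c_1|s-t|^{2\alpha}$ on $T^2$. We then put $\beta=1+d/\alpha$.

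**Assumption 3.** There are $c_2>0$ and $\kappa\in(0,1)$ such that $p(\lambda\rho)\le c_2\lambda^\kappa p(\rho)$ for all large $\rho$ and all $\lambda\ge1$.

### 3.1 Local dimension and energy

**Theorem 3.1 (Energy inequality).** For every $r>0$ and $0<\theta<1$,
$$D(r)\le\psi(r)\le(1-\theta)^{-2}D(\theta r).$$

We first prove a finite-dimensional version. Up to normalization, the quantity $I(B)$ below is the total convex influence of [13].

**Lemma 3.2.** Let $G$ be a standard Gaussian vector in $\mathbb R^m$, and let $B$ be a symmetric convex polytope with nonempty interior. Put $I(B)=m-\mathbb E[\,|G|^2\mid G\in B]$. Then, for $0<\theta<1$,
$$\mathbb E\operatorname{dist}^2(G,B)\le I(B)\le(1-\theta)^{-2}\,\mathbb E\operatorname{dist}^2(G,\theta B).$$

*Proof.* The function
$$|x|^2-\operatorname{dist}^2(x,B)=\max_{y\in B}\{2(x,y)-|y|^2\}$$
is convex and equals $|x|^2$ on $B$. Applying Proposition A.1 to it gives the first inequality.

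For the second, choose $a,b>0$ with $a^2=(1+\theta)/2$ and $b^2=(1-\theta)/2$. Put
$$A=(\theta/a)B,\qquad U(y)=y-\Pi_A(y),\qquad F(x)=\mathbb E\,U(ax+bG).$$
We bound the Gaussian flux of the smooth vector field $F$ through $\partial B$ from below and from above.

*Lower bound.* Let $\gamma$ be the standard Gaussian density and $\nu$ the outer unit normal of $B$. The divergence theorem gives
$$\int_B\{\operatorname{div}F-(x,F)\}\,\gamma\,dx=\int_{\partial B}(F,\nu)\,\gamma\,dS.\tag{3}$$
For the field $x\mapsto x$ in place of $F$, the left side equals $I(B)\,\mathbb P(G\in B)$.

Now $ax-F(x)=\mathbb E\,\Pi_A(ax+bG)$ belongs to $A$. At almost every $x\in\partial B$ we have $\max_{y\in B}(y,\nu)=(x,\nu)$, and hence
$$(F(x),\nu)\ge\Big(a-\frac\theta a\Big)(x,\nu)=\frac{b^2}{a}(x,\nu).$$
By (3),
$$\frac{b^2}{a}\,I(B)\le\mathbb E\big[\operatorname{div}F(G)-(G,F(G))\,\big|\,G\in B\big].\tag{4}$$

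*Upper bound.* For any $y,y'$, the projection satisfies $(\Pi_Ay'-\Pi_Ay,U(y))\le0$. Therefore
$$(y'-y,U(y))\le(U(y'),U(y))-|U(y)|^2\le\tfrac14\operatorname{dist}^2(y',A).\tag{5}$$
Fix $x$, and take $y=ax+bG$ and $y'=(\theta/a)x+2bG$. Then
$$\frac abG-x=\frac a{b^2}(y'-y).$$
Since $U$ is Lipschitz, Gaussian integration by parts gives $\operatorname{div}F(x)=(a/b)\,\mathbb E(G,U(y))$. Using (5), we obtain
$$\operatorname{div}F(x)-(x,F(x))=\frac a{b^2}\,\mathbb E(y'-y,U(y))\le\frac{g(x)}{4ab^2},$$
where
$$g(x)=\mathbb E\operatorname{dist}^2(\theta x+2abG,\theta B).$$
The function $g$ is convex, and $\theta^2+4a^2b^2=1$. Proposition A.1 thus yields
$$\mathbb E[g(G)\mid G\in B]\le\mathbb E\,g(G)=\mathbb E\operatorname{dist}^2(G,\theta B).$$
Combining this with (4) finishes the proof, because $4b^4=(1-\theta)^2$. ∎

*Proof of Theorem 3.1.* Let $B_n=\{h\in H_n:|h(t_i)|\le1,\ i\le n\}$. This is a symmetric polytope with nonempty interior in $H_n$, and
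$$\mathbb P(G_n\in rB_n)\downarrow\mathbb P(\|Z\|\le r).$$
Replacing $h$ by $P_nh$ preserves its values at $t_1,\dots,t_n$ and does not increase its norm. Hence
$$\operatorname{dist}^2(G_n,rB_n)=\min\{|h|^2:h\in H,\ |Z_{t_i}-h(t_i)|\le r,\ i\le n\}.$$
These minima increase and are bounded by $\mathcal E(r,Z)$. A weak cluster point $h$ of the minimizers satisfies $\|Z-h\|\le r$, so their limit is $\mathcal E(r,Z)$.

Differentiating $\mathbb P(G\in sB)=s^m\int_B\gamma(sx)\,dx$ gives
$$s\frac d{ds}\log\mathbb P(G\in sB)=I(sB).$$
Apply Lemma 3.2 to $sB_n$, integrate over $r\le s\le r'$, and let $n\to\infty$. Monotone convergence gives
$$\int_r^{r'}D(s)\frac{ds}s\le\varphi(r)-\varphi(r')\le\frac1{(1-\theta)^2}\int_r^{r'}D(\theta s)\frac{ds}s.\tag{6}$$
The function $D$ is nonincreasing and convex, because each $\mathcal E(\cdot,z)$ is. It is finite by (6), and hence continuous. Divide (6) by $r'-r$ and let $r'\downarrow r$. ∎

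**Remark 3.3.** Every separable Banach space embeds isometrically in $C[0,1]$, so the theorem holds for centered Gaussian measures on all such spaces.

If $\dim H<\infty$, then $D(r)\to\dim H$ as $r\to0$, so neither inequality can be improved by a constant factor. The exponent $2$ is also optimal. For one standard normal variable, as $r\to\infty$,
$$\psi(r)\sim2r\gamma(r),\qquad D(r)\sim4r^{-3}\gamma(r).$$
Taking $\theta=1-r^{-2}$ gives $\psi(r)/D(\theta r)\sim(2e)^{-1}(1-\theta)^{-2}$.

### 3.2 Bias of the contrast function

**Theorem 3.4 (Bias).** If $\|\mu_0\|_{\rm TV}\le R$, then
$$\mathrm{Risk}_\varepsilon\le\mathrm{Bias}_\varepsilon\le4p_\varepsilon\varepsilon^2.$$
Under Assumption 1, if $\varepsilon\le\sigma R$, then also
$$\mathrm{Bias}_\varepsilon\ge\frac\delta{100}\,p_\varepsilon\varepsilon^2.$$

The proof uses two lemmas. The first compares the estimator with $L$, and the second compares $\ell$ with $p$. In statements about the estimator we write
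$$\rho=R/\varepsilon,\qquad u=\varepsilon^{-1}(\hat h_\varepsilon-h_0),\qquad W=[u,Z],\qquad\Delta=W-|u|^2.$$
Since $\Phi_\varepsilon(\hat\mu_\varepsilon)-\Phi(\hat\mu_\varepsilon)=\varepsilon^2W+\varepsilon\langle\mu_0,Z\rangle$, we have
$$\mathrm{Bias}_\varepsilon=\varepsilon^2\,\mathbb EW,\qquad\mathrm{Risk}_\varepsilon=\varepsilon^2\,\mathbb E|u|^2.$$

**Lemma 3.5.** For every $\rho>0$ and $z\in S$,
$$L(\rho,z)=\min_{h\in H}\{|h|^2+2\rho\|z-h\|\}.\tag{7}$$
The estimator satisfies
$$0\le\delta\rho\|Z-u\|\le\Delta,\qquad|u|^2+2\Delta\le L(2\rho).\tag{8}$$
Under Assumption 1, for every $\eta>0$,
$$L(\eta\delta\rho)\le|u|^2+2\eta\Delta,\qquad L(\delta\rho/2)\le W\le L(2\rho).\tag{9}$$
As a function of the noise, $u$ satisfies $|u(z+g)-u(z)|\le|g|$ for $z\in S$ and $g\in H$.

*Proof.* Expanding the contrast around $h_0$ shows that $u(z)$ maximizes $2[v,z]-|v|^2$ over the convex set $Q=(RV-h_0)/\varepsilon$. The first-order condition is
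$$[v-u,z-u]\le0\qquad(v\in Q).\tag{10}$$
Thus $\Delta=\max_{v\in Q}[v,Z-u]$, and the maximal value of the objective is $|u|^2+2\Delta$. The inclusions $\delta\rho V\subset Q\subset2\rho V$ give (8).

For $v\in\rho V$ and $h\in H$,
$$2[v,z]-|v|^2=2[v,z-h]+2(v,h)-|v|^2\le2\rho\|z-h\|+|h|^2.$$
By (10) with $h_0=0$, equality holds when $v$ and $h$ both equal the maximizer. This proves (7).

Taking $h=u$ in (7) and using (8) gives the first part of (9). The second part follows from the case $\eta=1/2$ and from (8).

Finally, put $u'=u(z+g)$. Adding (10) at $z$ with $v=u'$ to (10) at $z+g$ with $v=u$ gives $|u'-u|^2\le(u'-u,g)$. ∎

By (7) and Definition 2.5, both $\ell$ and $p$ are nondecreasing, while $\ell(\rho)/\rho$ and $p(\rho)/\rho$ are nonincreasing. Recall that a positive nondecreasing function $f$ is *slowly varying* if $f(2\rho)/f(\rho)\to1$ as $\rho\to\infty$.

**Lemma 3.6.** For $\rho,\lambda>0$ and $0<\theta<1$,
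$$\ell(\rho)\le p(2\rho),\qquad p(\lambda\rho)\le\Big(\frac1{(1-\theta)^2}+\frac\lambda{2\theta}\Big)\big(\sqrt{\ell(\rho)}+2\big)^2.\tag{11}$$
Consequently:

1. If $\rho\sigma\ge1$, then $p(\rho)/50\le\ell(\rho)\le2p(\rho)$.
2. If either $\ell$ or $p$ is slowly varying, then $\ell(\rho)\sim p(\rho)$ as $\rho\to\infty$.

*Proof.* By (7), $L(\rho)\le\mathcal E(r,Z)+2\rho r$ for every $r$. Taking expectations and using $D\le\psi$ gives the first inequality.

For the second, put $q=(\sqrt{\ell(\rho)}+2)^2$. The functions $\sqrt{L(\rho,\cdot)}$ and $\sqrt{\mathcal E(r,\cdot)}$ are 1-Lipschitz along $H$, by (7) and by definition respectively. Proposition A.2 shows that $\sqrt{L(\rho)}\le\sqrt{\ell(\rho)}+1$ with probability at least $1/2$. On this event, the minimizer in (7) satisfies
$$\|Z-h\|\le\frac q{2\rho},\qquad|h|\le\sqrt{\ell(\rho)}+1.$$
Thus $\sqrt{\mathcal E(q/(2\rho),Z)}$ has a median at most $\sqrt{\ell(\rho)}+1$. A second use of Proposition A.2 gives $D(q/(2\rho))\le q$. By Theorem 3.1,
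$$\psi\Big(\frac q{2\theta\rho}\Big)\le\frac q{(1-\theta)^2}.$$
Using this radius in the definition of $p(\lambda\rho)$ proves (11).

If $\rho\sigma\ge1$, then $\rho V$ contains a unit vector and its negative. Hence $\ell(\rho)\ge2\sqrt{2/\pi}-1>0.59$, which implies $q\le13\,\ell(\rho)$. Taking $\lambda=1$ and $\theta=1/3$ proves assertion 1.

For assertion 2, note that $L(\rho)\ge|G_n|^2$ whenever $G_n\in\rho V_n$. Thus $\lim_{\rho\to\infty}\ell(\rho)\ge\dim H$.

If $\dim H=m<\infty$, then $D\le m$. Theorem 3.1 with $\theta\to0$ gives $\psi\le m$, and so $p\le m$. By the first inequality in (11), both $\ell$ and $p$ tend to $m$.

If $\dim H=\infty$, then $\ell(\rho)\to\infty$, and (11) with $\lambda=2\theta^2$ gives
$$\ell(\rho)\le p(2\rho),\qquad p(2\theta^2\rho)\le\{(1-\theta)^{-2}+\theta+o(1)\}\,\ell(\rho).$$
Slow variation of either function removes the constant factors from the arguments. Letting $\theta\to0$ completes the proof. ∎

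*Proof of Theorem 3.4.* By (8) and (11),
$$\mathbb E|u|^2\le\mathbb EW\le\ell(2\rho)\le p(4\rho)\le4p(\rho).$$
If $\delta>0$ and $\rho\sigma\ge1$, then (9) and Lemma 3.6 give
$$\mathbb EW\ge\ell(\delta\rho/2)\ge\frac\delta2\,\ell(\rho)\ge\frac\delta{100}\,p(\rho).\qquad∎$$

### 3.3 Asymptotic normality and efficiency

The effective dimension also bounds the remainder in the normal approximation.

**Theorem 3.7 (Asymptotic normality).** Under Assumption 1, $\varepsilon^{-1}(\hat h_\varepsilon-h_0)\to Z$ in $C(T)$ as $\varepsilon\to0$, almost surely and in $L^q$ for every $q<\infty$. Moreover,
$$\mathbb E\big\|\varepsilon^{-1}(\hat h_\varepsilon-h_0)-Z\big\|\le\frac{2\varepsilon p_\varepsilon}{\delta R}.$$

*Proof.* By (8), $\|Z-u\|\le L(2\rho)/(2\delta\rho)$. Taking expectations gives the stated bound. By (7), $L(\rho)/\rho\le2\|Z\|$, and
$$\limsup_{\rho\to\infty}L(\rho)/\rho\le2\inf_{h\in H}\|Z-h\|=0.$$
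Dominated convergence applies, because $\|Z\|$ has all moments. ∎

**Remark 3.8.** For $\nu\in M(T)$, the measures $\mu_0+\tau\nu$ remain in the ball for small $\tau$. The information bound for $\langle\nu,h_0\rangle$ in this submodel is $\langle\nu,\mathcal K\nu\rangle=\operatorname{Var}\langle\nu,Z\rangle$. The estimator is therefore efficient for every continuous linear functional on $C(T)$. This is analogous to the Kiefer–Wolfowitz theorem [14] for concave distribution functions.

### 3.4 Number of atoms

The next result shows that the estimator belongs to the Dirac model of [1, Example 4.1], with the nodes and their number chosen by the data.

**Theorem 3.9 (Number of atoms).** For every continuous Gaussian noise, $N_\varepsilon$ is almost surely finite, and
$$\mathbb EN_\varepsilon\le1+\varepsilon^{-2}\mathrm{Bias}_\varepsilon\le1+4p_\varepsilon.$$
Under Assumption 2,
$$\varepsilon^{-2}\mathrm{Bias}_\varepsilon\le\beta\,\mathbb EN_\varepsilon.$$
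There are universal constants $c,C>0$ such that, under Assumptions 1 and 2 and for $\varepsilon\le\sigma R$,
$$\mathbb P\Big(\frac{c\delta}\beta\,p_\varepsilon\le N_\varepsilon\le Cp_\varepsilon\Big)\ge1-Ce^{-c\delta p_\varepsilon}.$$

Finiteness is in the spirit of Tsirelson's work [2], and we claim no novelty for it as a qualitative statement. The upper bound adapts the identification of degrees of freedom with the dimension of a face [15, 16]. For smooth dictionaries and finitely many observations, Poon and Peyré [17] bound the degrees of freedom by $d+1$ per atom, under a nondegeneracy condition. The following lemma requires neither differentiability nor nondegeneracy.

**Lemma 3.10.** For $0<s<1$,
$$\mathbb E\exp\{(N_\varepsilon-1)\log(1+s)-(s+s^2/2)W\}\le1.\tag{12}$$
Under Assumption 2,
$$\mathbb E\exp\{\beta N_\varepsilon\log(1-s)+(s-s^2/2)W\}\le1.\tag{13}$$

*Proof.* Consider the 1-Lipschitz map of $H_n$ given by
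$$f_n(x)=\varepsilon^{-1}\{\Pi_{RV_n}(P_nh_0+\varepsilon x)-P_nh_0\}.$$
Projection onto a polytope is piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the direction space of the smallest face containing the image.

If this face has dimension $j$, then $\det(I+s\nabla f_n)=(1+s)^j$. By Carathéodory's theorem, the image is a convex combination of at most $j+1$ of the points $\pm Rk_{t_i}$. Proposition A.3 therefore gives
$$\mathbb E\Big[(1+s)^{N(\hat h_{\varepsilon,n})-1}\exp\Big\{-s(f_n(G_n),G_n)-\frac{s^2}2|f_n(G_n)|^2\Big\}\Big]\le1.$$
By (2), almost surely $f_n(G_n)\to u$ and
$$(f_n(G_n),G_n)=\varepsilon^{-1}[\hat h_{\varepsilon,n}-h_0,G_n]\to W.$$
Fatou's lemma, lower semicontinuity of $N$, and $|u|^2\le W$ give (12).

For (13), condition on $Z'=Z-G_n$ and put $f(x)=P_nu(x+Z')$ for $x\in H_n$. This map is 1-Lipschitz by Lemma 3.5. We claim that $\operatorname{rank}\nabla f\le\beta j$ almost everywhere on
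$$A_j=\{x:N(h_0+\varepsilon u(x+Z'))=j\}.$$

By Assumption 2, $|k_s-k_t|\le\sqrt{c_1}\,|s-t|^\alpha$. Discretizing the coefficients at scale $\eta$ and the nodes at scale $\eta^{1/\alpha}$ covers $\Sigma_j$ by $O(\eta^{-\beta j})$ balls of radius $O(\eta)$. The set $f(A_j)$ lies in an affine image of $\Sigma_j$. Its projections onto $m>\beta j$ coordinates are therefore Lebesgue null.

If the claim failed, some minor of $\nabla f$ of order $m>\beta j$ would be nonzero on a subset of $A_j$ of positive measure. By Fubini's theorem, this subset would have positive measure in an $m$-dimensional slice parallel to the columns of that minor. By the area formula, its image under the corresponding $m$ coordinates of $f$ would have positive measure. This contradiction proves the claim.

The matrix $\nabla f$ has at most $\operatorname{rank}\nabla f$ nonzero eigenvalues, each of modulus at most one. Hence
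$$|\det(I-s\nabla f(G_n))|\ge(1-s)^{\beta N_\varepsilon}\quad\text{a.s.}$$
Apply Proposition A.3 with $-s$, and integrate over $Z'$. Since $|P_nu|^2\le W$,
$$\mathbb E\exp\Big\{\beta N_\varepsilon\log(1-s)+s[u,G_n]-\frac{s^2}2W\Big\}\le1.$$
As $[u,G_n]\to W$, Fatou's lemma gives (13). ∎

*Proof of Theorem 3.9.* Apply Jensen's inequality to (12) and (13), divide by $s$, and let $s\downarrow0$. This gives $\mathbb EN_\varepsilon\le1+\mathbb EW$ and $\mathbb EW\le\beta\,\mathbb EN_\varepsilon$.

For the last assertion, put $x=\delta p_\varepsilon$. By enlarging $C$, we may suppose that $x\ge1600$. We have already shown that $\ell(\delta\rho/2)\ge x/100$ and $\ell(2\rho)\le4p_\varepsilon$. Apply Proposition A.2, with $t=\sqrt x/40$, to the square roots of the two bounds on $W$ in (9). Outside an event of probability at most $2e^{-x/3200}$,
$$x/400\le W\le5p_\varepsilon.$$
Next apply Markov's inequality to (12) and (13) with $s=1/2$. Outside an event of probability at most $2e^{-x/2000}$,
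$$(N_\varepsilon-1)\log\tfrac32\le\tfrac58W+\frac x{2000},\qquad\beta N_\varepsilon\log2\ge\tfrac38W-\frac x{2000}.$$
The assertion follows, since $3/3200>1/2000$. ∎

**Remark 3.11.** The constant $\beta$ cannot be reduced in general. Take a Peano curve $\chi:[0,1]\to\mathbb S^{m-1}$ that is onto and Hölder of order $1/(m-1)$. Put $Z_t=(\chi(t),G)$, with $G$ standard Gaussian in $\mathbb R^m$. Then $V$ is a Euclidean ball and $N_\varepsilon=1$ almost surely. Under Assumption 1, $\varepsilon^{-2}\mathrm{Bias}_\varepsilon\to m=\beta$.

### 3.5 Minimax risk and exact constants

In this section $R$ and $\mu_0$ are fixed and $\varepsilon\to0$. The symbol $\asymp$ means that a ratio stays between two positive constants.

**Theorem 3.12 (Optimal rate).** Under Assumptions 1 and 3,
$$\mathrm{Risk}_\varepsilon\asymp\sup_{h_0\in RV}\mathrm{Risk}_\varepsilon\asymp\mathrm{Minimax}_\varepsilon\asymp p_\varepsilon\varepsilon^2.$$

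**Theorem 3.13 (Exact constants).** The following are equivalent.

(a) The function $p$ is slowly varying.

(b) For every $\mu_0$ satisfying Assumption 1,
$$\mathrm{Bias}_\varepsilon\sim\mathrm{Risk}_\varepsilon\sim\sup_{h_0\in RV}\mathrm{Risk}_\varepsilon\sim\mathrm{Minimax}_\varepsilon\sim p_\varepsilon\varepsilon^2.$$

(c) For $\mu_0=0$, $\mathrm{Bias}_\varepsilon\sim\mathrm{Risk}_\varepsilon$.

Both theorems use one lower bound. The variance of a convex least squares estimator is known to be at most a constant times the minimax risk; see [18] and [5]. We need a constant that approaches one, and obtain it by integrating the information inequality against a prior, as in [19].

**Lemma 3.14.** Let $w(\rho)$ be the value of $\mathbb E|u|^2$ when $\mu_0=0$ and $R/\varepsilon=\rho$. For every $\lambda>0$,
$$\varepsilon^{-2}\mathrm{Minimax}_\varepsilon\ge\frac{\lambda^2}{1+\lambda^2}\,w(\rho/\lambda).$$

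*Proof.* Rescale so that $\varepsilon=1$ and $R=\rho$, and restrict the mean $h$ to $\rho V_n$. Projecting an estimator onto $\rho V_n$ and averaging it over $Z-G_n$ do not increase its risk. It therefore suffices to consider bounded $H_n$-valued estimators $\tilde h(h+G_n)$.

The function $m(h)=\mathbb E\,\tilde h(h+G_n)$ is smooth. In orthonormal coordinates, $\partial_im(h)=\mathbb E[(G_n)_i\,\tilde h(h+G_n)]$. Bessel's inequality gives
$$\mathbb E|\tilde h(h+G_n)-h|^2\ge|m(h)-h|^2+\sum_i|\partial_im(h)|^2.\tag{14}$$

Take as prior the law of $Y=\lambda\,\Pi_{(\rho/\lambda)V_n}(G')$, where $G'$ is an independent copy of $G_n$. This vector is centered, lies in $\rho V_n$, and is a $\lambda$-Lipschitz function of $G'$. Put
$$y^2=\mathbb E|Y|^2,\qquad x^2=\mathbb E|m(Y)-\mathbb Em(Y)|^2.$$
The triangle inequality in $L^2$, after centering, gives $\mathbb E|m(Y)-Y|^2\ge(y-x)^2$. The Gaussian Poincaré inequality, applied to each coordinate, gives
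$$x^2\le\lambda^2\,\mathbb E\sum_i|\partial_im(Y)|^2.$$
By (14), the Bayes risk is at least
$$(y-x)^2+\frac{x^2}{\lambda^2}\ge\frac{y^2}{1+\lambda^2}.$$
Finally, $y^2\to\lambda^2w(\rho/\lambda)$ as $n\to\infty$, by (2) and bounded convergence. ∎

*Proof of Theorem 3.12.* The upper bounds follow from Theorem 3.4. By (8) and (9), for $0<\eta<1$,
$$\mathbb E|u|^2\ge\ell(\eta\delta\rho)-\eta\,\ell(2\rho).$$
For large $\rho$, Assumption 3 and Lemma 3.6 give
$$\ell(\eta\delta\rho)\ge\frac{(\eta\delta/2)^\kappa}{100c_2}\,\ell(2\rho).$$
Since $\kappa<1$, we can fix $\eta$ so that this coefficient is at least $2\eta$. Then $\mathbb E|u|^2\ge\eta\,p(\rho)/50$. The case $\mu_0=0$, together with Lemma 3.14 for $\lambda=1$, gives the minimax lower bound. ∎

*Proof of Theorem 3.13.* Assume (a). By Lemma 3.6, $\ell(\lambda\rho)\sim p(\rho)$ for every fixed $\lambda>0$. Thus (9) gives $\mathbb EW\sim p(\rho)$. By (8) and (9),
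$$0\le\mathbb E\Delta\le\ell(2\rho)-\ell(\delta\rho/2)=o(p(\rho)),$$
so $\mathbb E|u|^2\sim p(\rho)$ as well. In particular, $w\sim p$.

For every $h_0\in RV$, (8) gives $\mathbb E|u|^2\le\ell(2\rho)\sim p(\rho)$. Lemma 3.14 gives
$$\liminf_{\varepsilon\to0}\frac{\mathrm{Minimax}_\varepsilon}{p_\varepsilon\varepsilon^2}\ge\frac{\lambda^2}{1+\lambda^2}.$$
Letting $\lambda\to\infty$ proves (b). Clearly (b) implies (c).

Assume (c), and take $\mu_0=0$. Then $\delta=1$ and $L(\rho)=|u|^2+2\Delta\ge W$. By (9) with $\eta=2$,
$$0\le\ell(2\rho)-\ell(\rho)\le2\,\mathbb E\Delta=o(\mathbb EW)=o(\ell(\rho)).$$
Hence $\ell$ is slowly varying, and Lemma 3.6 gives (a). ∎

## 4 Examples

Throughout this section, Assumption 1 holds.

**Example 4.1 (Polynomial small ball functions).** Suppose that $\varphi(r)\asymp r^{-a}\log^b(1/r)$ as $r\to0$, with $a>0$. Convexity gives, for $\lambda>1$,
$$\frac{\varphi(r)-\varphi(\lambda r)}{\lambda-1}\le\psi(r)\le2\varphi(r/2).$$
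Taking $\lambda$ large shows that $\psi\asymp\varphi$. Therefore
$$p(\rho)\asymp\rho^{a/(1+a)}(\log\rho)^{b/(1+a)},$$
and Assumption 3 holds. Known small ball estimates [20, 21] give the following orders. Each of these processes satisfies Assumption 2.

| Noise | $\varphi(r)$ | $p_\varepsilon$ and number of atoms | Bias, risk and minimax risk |
|---|---|---|---|
| Wiener process, Brownian bridge, Ornstein–Uhlenbeck process | $r^{-2}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{4/3}$ |
| Fractional Brownian motion of Hurst index $\alpha$ | $r^{-1/\alpha}$ | $\varepsilon^{-1/(1+\alpha)}$ | $\varepsilon^{(1+2\alpha)/(1+\alpha)}$ |
| Brownian sheet on $[0,1]^2$ | $r^{-2}\log^3(1/r)$ | $\varepsilon^{-2/3}\log(1/\varepsilon)$ | $\varepsilon^{4/3}\log(1/\varepsilon)$ |

In these cases $p$ is not slowly varying. By Theorem 3.13, the asymptotic equality of bias and risk, familiar from parametric models, fails at $\mu_0=0$.

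**Example 4.2 (Squared exponential kernel).** Let $T=[0,1]$ and $K(s,t)=e^{-(s-t)^2/2}$. Then
$$\mathrm{Bias}_\varepsilon\sim\mathrm{Risk}_\varepsilon\sim\mathrm{Minimax}_\varepsilon\sim\frac{2\varepsilon^2\log(1/\varepsilon)}{\log\log(1/\varepsilon)},$$
and the estimator is asymptotically minimax with the exact constant. By Lemma 3.6 and Theorem 3.13, it suffices to show that $\ell(\rho)\sim2\log\rho/\log\log\rho$. Fix $0<\eta<1$.

The functions $e_j(t)=e^{-t^2/2}t^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $H$. In (7), take for $h$ the first $m$ terms of the expansion of $Z$ in this basis. This gives
$$\ell(\rho)\le m+2\rho\sum_{j\ge m}(j!)^{-1/2}.$$
The last term tends to zero when $m\sim(2+\eta)\log\rho/\log\log\rho$.

For the lower bound, let $q_1,\dots,q_m$ be the Lagrange polynomials for the nodes $s_i=i/m$. The sum of the absolute values of the coefficients of $q_i$ is at most
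$$\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}\le(4e)^m.$$
Thus $g_i(t)=e^{(s_i^2-t^2)/2}q_i(t)$ satisfies $|g_i|\le2(4e)^m\sqrt{m!}$. For $v=\sum_ia_ik_{s_i}$ we have $a_i=(v,g_i)$, and hence
$$\sum_i|a_i|\le C_m|v|,\qquad C_m=2m(4e)^m\sqrt{m!}.$$
So $\rho V$ contains a centered $m$-dimensional Euclidean ball of radius $\rho/C_m$. With $G$ standard Gaussian in $\mathbb R^m$, it follows that
$$\ell(\rho)\ge\mathbb E\big[|G|^2\,\mathbf 1_{\{|G|\le\rho/C_m\}}\big].$$
When $m\sim(2-\eta)\log\rho/\log\log\rho$, the radius is $\rho^{\eta/2+o(1)}$, and the right side is $(1-o(1))m$. Letting $\eta\to0$ proves the claim.

## Appendix A. Fundamental Tools

**Proposition A.1 (Hargé [11]).** Let $G$ be a standard Gaussian vector in $\mathbb R^m$, $B$ a symmetric convex set of positive measure, and $g:\mathbb R^m\to\mathbb R$ a convex function. Then
$$\mathbb E[g(G)\mid G\in B]\le\mathbb E\,g(G).$$

**Proposition A.2 (Gaussian concentration; see [12, Chapter 4]).** Let $f:S\to[0,\infty)$ be measurable, with $|f(z+h)-f(z)|\le|h|$ for all $z\in S$ and $h\in H$. Let $M$ be a median of $f(Z)$, and let $\xi$ be standard normal. Then, for $t\ge0$,
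$$\mathbb P(|f(Z)-M|>t)\le\mathbb P(|\xi|>t)\le e^{-t^2/2}.$$
In particular, $\mathbb E(f(Z)-M)^2\le1$, and so $\big|(\mathbb Ef(Z)^2)^{1/2}-M\big|\le1$.

**Proposition A.3 (Change of variables).** Let $G$ be a standard Gaussian vector in $\mathbb R^m$, let $f:\mathbb R^m\to\mathbb R^m$ be 1-Lipschitz, and let $|s|<1$. Then
$$\mathbb E\Big[|\det(I+s\nabla f(G))|\exp\Big\{-s(f(G),G)-\frac{s^2}2|f(G)|^2\Big\}\Big]=1.$$

*Proof.* By the contraction principle, $x\mapsto x+sf(x)$ is a bi-Lipschitz bijection of $\mathbb R^m$. Make this substitution in the integral of the standard Gaussian density. ∎
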